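# Limits of the Kolmogorov Approach to Capacitated Reliable Facility Location

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shen, Xue, and Shen (2025) certify the cost of an uncapacitated reliable facility location design by bounding its worst case over a Kolmogorov ball. They leave the capacitated problem open. We determine how far their approach can be extended to it, for deterministic demands, a lost-demand objective, and at most $R$ eligible facilities per customer. Fix $\delta\in(0,1/3)$. Over all such networks, the smallest Kolmogorov distance between two disruption distributions with fill rates at least $1-\delta$ and at most $\delta$ is $\exp(-R^{1/2+o(1)})$. Without capacities, this distance is at least $1-2\delta$. On our hard networks, with up to $\exp(c_\delta\sqrt R)$ samples, every Kolmogorov ball that contains the true distribution predicts the loss of almost all demand, although almost all demand can be served. In terms of the number $J$ of facilities, this failure can persist for $\exp(J^{1/10})$ samples, whereas $O(J)$ samples suffice for sample average approximation. All bounds are worst-case and asymptotic.

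**Key words:** facility location, supply chain disruption, distributionally robust optimization, Kolmogorov metric, lower bounds

## 1. Introduction

In September 2024, Hurricane Helene flooded a North Carolina plant that made much of the intravenous fluid used in the United States. Other plants kept running, but they could not replace the lost volume, and hospitals rationed their supplies. After a disruption, it matters both whether a backup facility survives and how many customers compete for it.

The reliable facility location (RFL) problem chooses sites in anticipation of such failures. In its uncapacitated form, customers do not compete. Shen et al. (2025) observe that the expected operating cost is then an explicit linear functional of the cumulative distribution function (CDF) of the network state. They use this representation to construct a probabilistic upper bound (PUB) on the distributionally robust optimization (DRO) estimator defined by a Kolmogorov ball. Their method rests on a stability property: an error of $\epsilon$ in the CDF changes the expected cost by at most $\epsilon$ times the cost of losing all demand. They name the capacitated problem as a direction for further work.

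One might hope that capacities only make the worst case harder to compute, so that a better surrogate would complete the extension. We show that the obstacle lies in the ambiguity set itself. Our setting has deterministic demands, charges only for lost demand, and allows each customer at most $R$ eligible facilities. The results are as follows.

- **A lower bound construction.** For each fixed $\delta>0$, we construct networks with unit demands and capacities, together with two distributions whose CDFs differ by at most $\exp(-\Omega(\sqrt R))$. One has fill rate at least $1-\delta$ and the other at most $\delta$ (Theorem 2).

- **A matching upper bound.** For each fixed $\eta>0$ and large $R$, knowing the CDF to within $\exp(-R^{1/2+\eta})$ certifies nearly half of the true fill rate. This holds for every network size and for arbitrary demands and capacities (Theorem 3). The exponent $1/2$ is therefore exact (Theorem 1).

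- **Consequences for data-driven design.** On the hard networks, unless the sample is exponentially large in $\sqrt R$, every choice of radius either excludes the true distribution or gives an almost vacuous estimate. In the second case, with suitable fixed costs, the resulting design also loses almost all demand (Theorem 4).

- **Extensions.** Versions of the separation hold when disruptions are rare, and when the metric compares all boxes rather than only lower orthants (Proposition 1).

### 1.1. Related Literature

Three streams of work are relevant. The first concerns RFL models and ambiguity sets. Snyder and Daskin (2005) assume independent disruptions, Lu et al. (2015) assume known marginals, and Shen et al. (2025), the closest work, use the empirical CDF. Distances of Kolmogorov type also appear in stability analysis and scenario reduction for stochastic programs (e.g., Henrion et al. 2009). Cristi et al. (2026) show limitations of moment ambiguity through distributions with equal moments and very different quantiles. We know of no earlier bound on the CDF accuracy that a capacitated network requires, beyond the generic sufficiency of accuracy exponentially small in $J$.

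The second stream concerns approximation of set functions. Linial and Nisan (1990) show that approximating the probability of a union of $m$ events requires intersections of about $\sqrt m$ of them. Bogdanov et al. (2016) develop the corresponding theory of indistinguishable distributions. Our Lemma 1 is a variant of the dual polynomials of Špalek (2008) and Bun and Thaler (2015). Those constructions fool tests on few coordinates, whereas a CDF records the joint failure probability of every set of facilities. Devanur et al. (2013) show that a single capacity pool is approximated within $e/(e-1)$ by a coverage function, so one pool cannot produce our separation. Their polynomial lower bound concerns general monotone submodular functions and nonnegative coefficients.

The third stream concerns matchings. Our networks use set systems with small intersections in the style of Nisan and Wigderson (1994), and resemble the induced-matching constructions of Goel et al. (2012). Hiding useful vertices behind a few decoys of high degree goes back to Parnas and Ron (2007). Our upper bound combines geometric flow growth, as in Kapralov et al. (2020), with the polynomial underlying amplitude amplification (Brassard et al. 2002), nested in the spirit of Ambainis (2012). Randomized algorithms estimate matching size within a factor of about two using a number of queries nearly linear in the degree (Behnezhad 2021). Cohen and Roghani (2026) treat higher accuracy. To match our lower bound, we need a square-root dependence on the degree.

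### 1.2. Organization and Notation

Section 2 presents the model and the main theorem. Sections 3 and 4 give the two bounds, and Section 5 derives their finite sample consequences. Section 6 contains extensions, and Section 7 concludes. All proofs are in the appendix.

*Notation.* Let $\mathbb B=\{0,1\}$, let $\mathbf 1$ be the all-ones vector, and let $\wedge$ denote the componentwise minimum. Subscripts on constants indicate what they may depend on.

## 2. Capacitated Reliable Facility Location Model

A *network* has a set $\mathcal I$ of $I$ customers, a set $\mathcal J$ of $J$ facilities, and a set $\mathcal E\subseteq\mathcal I\times\mathcal J$ of eligible pairs. Customer $i$ has deterministic demand $D_i>0$, and $D=\sum_iD_i$. Facility $j$ has capacity $u_j>0$ and fixed cost $f_j$. An *$R$-network* is one in which every customer has at most $R$ eligible facilities.

A state $\boldsymbol\xi\in\mathbb B^J$ has $\xi_j=1$ when facility $j$ is operational. The demand that can be served in this state is

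$$
r(\boldsymbol\xi)=\max\Big\{\sum_{(i,j)\in\mathcal E}y_{ij}\ :\ \sum_jy_{ij}\le D_i\ \ \forall i,\quad \sum_iy_{ij}\le u_j\xi_j\ \ \forall j,\quad \boldsymbol y\in\mathbb R_+^{\mathcal E}\Big\}.
$$

The *fill rate* of a design $\boldsymbol x\in\mathbb B^J$ under a distribution $\mathbb P$ is

$$
\sigma(\boldsymbol x,\mathbb P)=\mathbb E^{\mathbb P}[r(\boldsymbol x\wedge\boldsymbol\xi)]/D,\qquad \sigma(\mathbb P):=\sigma(\mathbf 1,\mathbb P).
$$

Under the true distribution $\mathbb P^\star$, the design costs $Z^\star(\boldsymbol x)=\boldsymbol f^\intercal\boldsymbol x+1-\sigma(\boldsymbol x,\mathbb P^\star)$. This is the model of Shen et al. (2025) with capacities added, in the case where eligible assignments are free and every other assignment costs the lost-demand penalty $1/D$. A lower bound for this case applies to any model that contains it.

### 2.1. Preliminaries

Because demands are deterministic, the CDF consists of the joint failure probabilities

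$$
\mathbb F_{\mathbb P}(S)=\mathbb P\{\xi_j=0\text{ for all }j\in S\},\qquad S\subseteq\mathcal J.
$$

The Kolmogorov metric is $\mathscr K(\mathbb P,\mathbb Q)=\max_S|\mathbb F_{\mathbb P}(S)-\mathbb F_{\mathbb Q}(S)|$. Given the empirical distribution $\widehat{\mathbb P}_N$ of $N$ samples and a radius $\epsilon_N$, the Kolmogorov DRO estimator is

$$
\widehat\Phi^{\mathrm K}_N(\boldsymbol x)=\max\{1-\sigma(\boldsymbol x,\mathbb Q):\mathscr K(\mathbb Q,\widehat{\mathbb P}_N)\le\epsilon_N\}.
$$

Every function $\psi$ on $\mathbb B^J$ has a unique expansion $\psi=\sum_Sc_S\prod_{j\in S}(1-\xi_j)$. Define $\|\psi\|=\sum_S|c_S|$. This norm satisfies $\|\psi\psi'\|\le\|\psi\|\,\|\psi'\|$. Since $\mathbb E^{\mathbb P}\psi=\sum_Sc_S\mathbb F_{\mathbb P}(S)$, we have

$$
|\mathbb E^{\mathbb P}\psi-\mathbb E^{\mathbb Q}\psi|\le\|\psi\|\,\mathscr K(\mathbb P,\mathbb Q).\tag{1}
$$

Without capacities, a customer is lost exactly when all of its eligible facilities fail. Hence $\|1-r/D\|\le1$, and fill rates differ by at most $\mathscr K(\mathbb P,\mathbb Q)$.

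### 2.2. The Critical Radius

We ask how accurately the CDF must be known to tell good service from poor service.

**Definition 1 (Critical Radius).** Let $\epsilon^*(R,\delta)$ be the infimum of $\mathscr K(\mathbb P,\mathbb Q)$ over all $R$-networks and all distributions with $\sigma(\mathbb P)\ge1-\delta$ and $\sigma(\mathbb Q)\le\delta$.

The same quantity for uncapacitated networks is at least $1-2\delta$, whatever the value of $R$.

**Theorem 1 (Critical Radius with Capacities).** *Fix $\delta\in(0,1/3)$ and $\eta>0$. There is $c_\delta>0$ such that, for all sufficiently large $R$,*

$$
\exp(-R^{1/2+\eta})\le\epsilon^*(R,\delta)\le\exp(-c_\delta\sqrt R).
$$

The next two sections establish the two inequalities.

## 3. Lower Bound Construction

We start from two random counts with the same low moments. One is always positive, and the other is usually zero.

**Lemma 1 (Moment Matching).** *Let $L\ge10$ and $k\ge1$ be integers. There are random variables $X^+$ and $X^-$ with values in $\{0,1,\dots,4Lk^2\}$ whose moments agree up to order $k$, and*

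$$
X^+\ge1\ \text{always},\qquad \Pr\{X^-\ge1\}\le3/L,\qquad \mathbb EX^+=\mathbb EX^-\le3.
$$

If $X^\pm$ counted the surviving facilities of a customer, one CDF value would distinguish the two cases. We therefore make every facility eligible in many regions and let a few extra facilities survive at random. These extra survivors make the revealing CDF values tiny, but they have little total capacity.

**The network.** Fix integers $n\ge2$ and $a\ge1$. Put

$$
R=2^a,\qquad t=16L^2k^2,\qquad \alpha_n=\log_2\frac{2n}{n+1}.
$$

The facilities are the $J=R^n$ binary matrices with $a$ rows and $n$ columns. There are $t$ regions. Region $g$ has a set $\mathcal C_g$ of $a$ *key cells*, one in each row, chosen so that

$$
\sum_{g\ne g'}2^{-|\mathcal C_g\setminus\mathcal C_{g'}|}\le t^2R^{-\alpha_n}.\tag{2}
$$

Such a choice exists: for independent uniform key cells, each summand has mean $((n+1)/(2n))^a=R^{-\alpha_n}$.

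A customer of region $g$ is an assignment of bits to the cells outside $\mathcal C_g$. Its eligible facilities are the $R$ matrices that extend this assignment. Each region has $M=J/R$ customers, so $I=tM$. All demands and capacities equal one.

A *block* of region $g$ is the set of matrices with given entries on $\mathcal C_g$. The $R$ blocks of a region partition $\mathcal J$. Each block can serve its entire region, but it is eligible for only $M2^{-|\mathcal C_g\setminus\mathcal C_{g'}|}$ customers of another region $g'$.

**The distributions.** Generate a state from $\mathbb P^\pm$ as follows, with all choices independent.

1. For each region $g$, draw a copy $X_g$ of $X^\pm$. Then draw $X_g$ blocks of that region uniformly with replacement.
2. Mark each facility as a *decoy* with probability $p=t/(LR)$.
3. A facility is operational exactly when it is a decoy or belongs to a drawn block.

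**Theorem 2 (Close CDFs with Opposite Fill Rates).** *Suppose $R^{\alpha_n}\ge16L^3k^2$. Then $I\le J$, and*

$$
\sigma(\mathbb P^+)\ge1-\frac1L,\qquad \sigma(\mathbb P^-)\le\frac7L,\qquad \mathscr K(\mathbb P^+,\mathbb P^-)\le3L\,4^{-k}.
$$

Three choices of parameters are useful.

- With $n=a$, we have $R^{\alpha_n}=R(1+1/a)^{-a}\ge R/e$. For fixed $L$, the distance can be made $\exp(-\Omega(\sqrt R))$, with $J=R^{\log_2R}$.
- With $n=2$, we have $R^{\alpha_2}>J^{0.207}$. For fixed $L$ and every sufficiently large power $J$ of four, the distance can be made smaller than $\exp(-J^{1/10})$.
- With $n=2$, $L=k=\lceil J^{1/25}\rceil$, and $J$ large, the fill rates differ by a factor $\Omega(J^{1/25})$ at distance at most $\exp(-J^{1/25})$.

## 4. A Matching Upper Bound

By (1), it suffices to approximate $r$ from below by a function of moderate norm.

**Theorem 3 (CDF-Based Approximation of Served Demand).** *For every $\eta\in(0,1/2)$ there is a constant $C_\eta$ such that every $R$-network admits a function $\psi$ on $\mathbb B^J$ with*

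$$
\tfrac12r-\eta D\le\psi\le r,\qquad \|\psi\|\le D\exp(C_\eta R^{1/2+\eta}).
$$

*Consequently, for every design $\boldsymbol x$ and all distributions $\mathbb P,\mathbb Q$,*

$$
\sigma(\boldsymbol x,\mathbb Q)\ge\tfrac12\sigma(\boldsymbol x,\mathbb P)-\eta-\exp(C_\eta R^{1/2+\eta})\,\mathscr K(\mathbb P,\mathbb Q).\tag{3}
$$

The function $\psi$ is the value of a feasible flow built in rounds. Each round multiplies the shipments by $b^2$, for a large constant $b$, and damps them at loaded nodes using polynomials of degree $O(b)$. About $\log R/\log b^2$ rounds are needed, and each multiplies the logarithm of the norm by $O(b)$. This produces the exponent $1/2$.

## 5. Finite Sample Performance

Shen et al. (2025) derive their finite sample guarantee on the event that the ball contains $\mathbb P^\star$ and the PUB estimator dominates $\widehat\Phi_N^{\mathrm K}$. The next theorem applies to any capacitated estimator justified in this way, whatever its computational cost.

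**Theorem 4 (Failure of Kolmogorov Certificates).** *Under the conditions of Theorem 2, let $\mathbb P^\star=\mathbb P^+$. Take any data set of size $N\le4^k/(9L^2)$ and any radius, possibly data dependent, with $\mathscr K(\mathbb P^\star,\widehat{\mathbb P}_N)\le\epsilon_N$.*

*(i) Every design has $\widehat\Phi_N^{\mathrm K}(\boldsymbol x)\ge1-8/L$, although the true operating cost of $\mathbf 1$ is at most $1/L$.*

*(ii) Let $f_j=1/(J\sqrt L)$ for all $j$, and let $\widehat\Phi$ satisfy $\widehat\Phi_N^{\mathrm K}\le\widehat\Phi\le1$. Every minimizer $\widehat{\boldsymbol x}$ of $\boldsymbol f^\intercal\boldsymbol x+\widehat\Phi(\boldsymbol x)$ has $Z^\star(\widehat{\boldsymbol x})\ge1-32/\sqrt L$, whereas $Z^\star(\mathbf 1)\le2/\sqrt L$.*

For fixed $L$, the theorem covers $N$ up to $\exp(\Omega(\sqrt R))$ when $n=a$, and up to $\exp(J^{1/10})$ when $n=2$ and $J$ is large. It makes no claim about radii tuned so small that the ball excludes the true distribution.

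Theorem 3 gives a converse with the same exponent.

**Corollary 1 (Sufficient Sample Size).** *Consider an $R$-network with independent samples from $\mathbb P^\star$. Let $\eta\in(0,1/2)$, $\beta\in(0,1)$, and*

$$
\epsilon_N=\sqrt{\frac{(J+1)\ln2+\ln(1/\beta)}{2N}}.\tag{4}
$$

*There is $C'_\eta$ such that, if $N\ge(J+\ln(1/\beta))\exp(C'_\eta R^{1/2+\eta})$, then with probability at least $1-\beta$ every design satisfies*

$$
\tfrac12\sigma(\boldsymbol x,\mathbb P^\star)-2\eta\le1-\widehat\Phi_N^{\mathrm K}(\boldsymbol x)\le\sigma(\boldsymbol x,\mathbb P^\star).
$$

The exponential factor is specific to the Kolmogorov ball. By Hoeffding's inequality and a union bound, the sample averages of all $2^J$ designs are accurate to within (4) with probability at least $1-\beta$. Thus $O(J)$ samples suffice for any fixed accuracy and confidence.

## 6. Extension: Rare Disruptions and a Stronger Metric

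Most facilities fail under $\mathbb P^\pm$, and the Kolmogorov metric examines only joint failures. Neither feature is essential. A *box* is an event that requires one set of facilities to fail and another to survive.

**Proposition 1.** *Assume the conditions of Theorem 2.*

*(i) For each $\rho\in(0,1]$, there are two distributions at Kolmogorov distance at most $3L4^{-k}$ under which no facility fails with probability at least $1-\rho$. Their expected fractions of lost demand are at most $\rho/L$ and at least $\rho(1-7/L)$. On this network, any distribution with marginal failure probabilities at most $\rho$ loses a fraction at most $\rho$.*

*(ii) There are two distributions with fill rates at least $1-2/L$ and at most $7/L$ whose probabilities differ by at most $3Le^{-k/L}$ on every box.*

By part (i), very accurate knowledge of the entire CDF may certify little more than a bound on the marginal failure probabilities does.

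## 7. Conclusion

For capacitated networks with deterministic demands and a lost-demand objective, the CDF accuracy needed to tell good service from poor service is $\exp(-R^{1/2+o(1)})$ in the worst case. No upper bound on the Kolmogorov DRO estimator can therefore give informative guarantees for all capacitated networks from polynomially many samples, as long as the ball is required to contain the true distribution.

Our hard networks and our constants are very large, so the results do not predict performance on small instances. It remains open to find the exact exponent in terms of $J$, which our bounds place between $1/10$ and $1/2$. It also remains open to find the accuracy needed to certify more than half of the fill rate.

## Appendix. Proofs

### A.1. Proof of Lemma 1

Let $T=\{1,L\}\cup\{4Lj^2:1\le j\le k\}$. For $m\in T$, put

$$
c_m=\prod_{m'\in T\setminus\{m\}}\frac{m'}{m'-m}.
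$$

Lagrange interpolation gives $P(0)=\sum_{m\in T}c_mP(m)$ for every polynomial $P$ of degree at most $k+1$. In particular,

$$
Z:=\sum_{c_m>0}c_m=1+\sum_{c_m<0}|c_m|\ge1.
$$

Let $X^+$ equal $m$ with probability $c_m/Z$ when $c_m>0$. Let $X^-$ equal $0$ with probability $1/Z$, and equal $m$ with probability $|c_m|/Z$ when $c_m<0$. The interpolation identity shows that their moments agree up to order $k$. Clearly $X^+\ge1$. Since $c_1>0$, every nonzero value of $X^-$ is at least $L$.

Wallis's product gives

$$
L|c_L|=\frac L{L-1}\prod_{j=1}^k\frac{4j^2}{4j^2-1}\le\frac L{L-1}\cdot\frac\pi2.
$$

For $m=4Lj^2$,

$$
m|c_m|=\frac m{m-1}\cdot\frac1{4j^2-1}\prod_{\substack{1\le i\le k\\ i\ne j}}\frac{i^2}{|i^2-j^2|}\le\frac L{L-1}\cdot\frac2{4j^2-1},
$$

because the product equals $2(k!)^2/((k-j)!\,(k+j)!)\le2$. Since $\sum_{j\ge1}2/(4j^2-1)=1$, we get $\mathbb EX^-\le\frac{10}9(\frac\pi2+1)<3$. Markov's inequality now gives $\Pr\{X^-\ge1\}=\Pr\{X^-\ge L\}\le3/L$. ∎

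### A.2. Proof of Theorem 2

The hypothesis says that $tR^{-\alpha_n}\le1/L$. Since $\alpha_n<1$, it implies $t/R\le1/L$, and so $I=tJ/R\le J$. It also bounds the sum in (2) by $t/L$.

*Fill rate under $\mathbb P^+$.* Every region draws at least one block, and the first blocks of the regions are independent and uniform. For a customer in region $g$, the first block of $g$ contains exactly one eligible facility. Assign the customer to this facility unless it also lies in the first block of another region. That exception has probability at most $(t-1)/R\le1/L$. A facility is eligible for exactly one customer per region, so no facility receives two customers. Thus $\sigma(\mathbb P^+)\ge1-1/L$.

*Fill rate under $\mathbb P^-$.* Each decoy serves at most one unit. All other served demand belongs to customers with an eligible facility in a drawn block. Hence

$$
r\le\#\{\text{decoys}\}+M\,\#\{g:X_g\ge1\}+M\sum_{g\ne g'}X_g\,2^{-|\mathcal C_g\setminus\mathcal C_{g'}|}.
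$$

The three terms have expectations at most $pJ=I/L$, $3I/L$, and $3I/L$. Thus $\sigma(\mathbb P^-)\le7/L$.

*Distance.* Put $w=4Lk^2$ and $G^\pm(q)=\mathbb E[(1-q)^{X^\pm}]$. By Lemma 1, these two polynomials have equal derivatives at zero up to order $k$. On $[0,1]$, their derivatives of order $k+1$ have the same sign and have absolute value at most $\mathbb E[(X^\pm)^{k+1}]\le3w^k$. Taylor's theorem gives

$$
|G^+(q)-G^-(q)|\le\frac{3w^kq^{k+1}}{(k+1)!},\qquad 0\le q\le1.\tag{5}
$$

Fix $S\subseteq\mathcal J$, and let $q_g$ be the fraction of blocks of region $g$ that meet $S$. By independence,

$$
\mathbb F_{\mathbb P^\pm}(S)=(1-p)^{|S|}\prod_{g=1}^tG^\pm(q_g).\tag{6}
$$

Put $\lambda=p|S|$. The blocks of a region are disjoint, so $q_g\le|S|/R=L\lambda/t$. All factors in (6) lie in $[0,1]$. Replacing them one at a time and applying (5), we obtain

$$
|\mathbb F_{\mathbb P^+}(S)-\mathbb F_{\mathbb P^-}(S)|
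\le e^{-\lambda}\,t\,\frac{3w^k(L\lambda/t)^{k+1}}{(k+1)!}
=3L\Big(\frac{wL}t\Big)^k\frac{e^{-\lambda}\lambda^{k+1}}{(k+1)!}.
$$

The last fraction is a Poisson probability, and $wL/t=1/4$. The difference is therefore at most $3L4^{-k}$ for every $S$. ∎

### A.3. Proof of Theorem 3

Put $\theta=\eta/2$ and $\Lambda=4/\theta$. Choose an integer $b>10$, depending only on $\eta$, such that

$$
e^{-\theta^2b/2}\le\frac1{2b^2},\qquad 4b\le\Big(\frac{b^2}{100}\Big)^{1/2+\eta}.\tag{7}
$$

*Step 1: Two polynomials.* Let $T_b$ be the Chebyshev polynomial of degree $b$, and define

$$
A(\ell)=\frac1{2b^2}\Big(1+\frac{1-T_b(1-2\ell)}{2\ell}\Big).
$$

This is a polynomial of degree $b-1$. For $\ell=\sin^2\vartheta$ with $\vartheta\in(0,\pi/2]$, it equals $(1+\sin^2(b\vartheta)/\sin^2\vartheta)/(2b^2)$. Hence, on $[0,1]$,

$$
\frac1{2b^2}\le A(\ell)\le1,\qquad b^2\ell A(\ell)\le1,\qquad A(\ell)\ge\frac15\ \text{ if }\ell\le b^{-2}.\tag{8}
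$$

For the last inequality, $\sin\vartheta\le1/b$ implies $b\vartheta\le\pi/2$. Then $\sin(b\vartheta)\ge(2/\pi)b\sin\vartheta$, so $A\ge2/\pi^2>1/5$.

Next let $\chi(s)=\Pr\{\mathrm{Bin}(b,s/\Lambda)\le(1-\theta)b\}$. This is a polynomial of degree at most $b$ that maps $[0,\Lambda]$ into $[0,1]$. Since $\Lambda-2=(1-\theta/2)\Lambda$, Hoeffding's inequality and (7) give

$$
\chi\ge\frac12\ \text{ on }[0,(1-2\theta)\Lambda],\qquad \chi\le\frac1{2b^2}\ \text{ on }[\Lambda-2,\Lambda].\tag{9}
$$

*Step 2: The flow.* Let $\Delta_j=\sum_{i:(i,j)\in\mathcal E}D_i$. Delete every facility with $u_j<\theta\Delta_j/R$. Since $\sum_j\Delta_j\le RD$, the deleted capacity is at most $\theta D$. The served demand $r'$ of the remaining network therefore satisfies $r-\theta D\le r'\le r$. If no eligible pair remains, take $\psi=0$.

Call the customers and the remaining facilities *nodes*, with $\kappa_i=D_i$ and $\kappa_j=u_j$. For each remaining pair $e=(i,j)$, put $\bar y_e=\theta D_i/R$. Every node $v$ then satisfies

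$$
\sum_{e\ni v}\bar y_e\le\kappa_v.\tag{10}
$$

Starting from $y^0_{ij}=\bar y_{ij}\xi_j$, define for rounds $m=0,1,\dots$

$$
\ell_v^m=\frac1{\kappa_v}\sum_{e\ni v}y_e^m,\qquad s_v^m=\sum_{m'\le m}\ell_v^{m'},\qquad w_v^m=A(\ell_v^m)\,\chi(s_v^m),\qquad y_{ij}^{m+1}=b^2\,w_i^m\,w_j^m\,y_{ij}^m.
$$

Superscripts here index rounds. Let $h$ be the least integer with

$$
(b^2/100)^h>R\,b^{8\Lambda b^2}/\theta,\tag{11}
$$

and set $\psi=\Lambda^{-1}\sum_{m=0}^h\sum_ey_e^m$.

*Step 3: Feasibility.* We show by induction that $y_e^m\ge0$, $\ell_v^m\le1$, and $s_v^m\le\Lambda$. For $m=0$, this follows from (10).

Suppose it holds through round $m$. Then all factors $w$ so far lie in $[0,1]$. Hence $y_e^{m+1}\ge0$, and $\ell_v^{m'+1}\le b^2w_v^{m'}\ell_v^{m'}$ for every $m'\le m$. By (8), this bound is at most one. By (9), it is at most $\ell_v^{m'}/2$ whenever $s_v^{m'}\ge\Lambda-2$.

If $s_v^m<\Lambda-2$, then $s_v^{m+1}\le\Lambda$. Otherwise, the cumulative load was at most $\Lambda-1$ when it first reached $\Lambda-2$. The later loads through round $m+1$ sum to at most $\frac12+\frac14+\cdots=1$. This completes the induction.

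The flow $\Lambda^{-1}\sum_{m\le h}\boldsymbol y^m$ thus respects all demands and capacities, and it vanishes at failed facilities. Therefore $\psi\le r'\le r$.

*Step 4: Approximation.* Let $V$ be the set of nodes with $s_v^h>(1-2\theta)\Lambda$. We claim that every remaining pair $(i,j)$ with $\xi_j=1$ has an endpoint in $V$.

Suppose not. Then $\chi\ge1/2$ at both endpoints in all rounds up to $h$. In a round where both endpoint loads are at most $b^{-2}$, (8) shows that $y_{ij}$ is multiplied by at least $b^2/100$. There are at most $2\Lambda b^2$ other rounds, because each cumulative load is at most $\Lambda$. In each of those rounds, the multiplier is at least $b^2(4b^2)^{-2}\ge(b^2/100)\,b^{-4}$. By (11),

$$
y_{ij}^h\ge\frac{\theta D_i}R\Big(\frac{b^2}{100}\Big)^hb^{-8\Lambda b^2}>D_i.
$$

This contradicts $\ell_i^h\le1$ and proves the claim.

Every unit of a feasible flow in the remaining network passes through $V$. Hence

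$$
r'\le\sum_{v\in V}\kappa_v\le\frac{\sum_v\kappa_vs_v^h}{(1-2\theta)\Lambda}=\frac{2\psi}{1-2\theta}.
$$

It follows that $\psi\ge(\frac12-\theta)(r-\theta D)\ge\frac12r-\eta D$.

*Step 5: Norm.* Regard all quantities as functions of $\boldsymbol\xi$, and put

$$
H_m=\max_e\ \frac1{\bar y_e}\sum_{m'\le m}\|y_e^{m'}\|.
$$

Then $H_m\ge H_0=\|\xi_j\|=2$. By (10), both $\|\ell_v^m\|$ and $\|s_v^m\|$ are at most $H_m$. The polynomials $A$ and $\chi$ have degrees at most $b-1$ and $b$, and their coefficients depend only on $\eta$. Submultiplicativity therefore gives

$$
H_{m+1}\le\Gamma\,H_m^{\,4b-1}
$$

for some $\Gamma\ge2$ depending only on $\eta$. By induction, $H_m\le\Gamma^{(4b)^m}$.

The minimality of $h$ gives $(b^2/100)^h=O_\eta(R)$, so (7) yields $(4b)^h=O_\eta(R^{1/2+\eta})$. Finally,

$$
\|\psi\|\le H_h\sum_e\bar y_e\le D\exp(C_\eta R^{1/2+\eta}).
$$

To obtain (3), apply the construction to the subnetwork of open facilities and use (1). ∎

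### A.4. Proof of Theorem 1

For the upper bound on $\epsilon^*$, round $R$ down to a power of two, which loses a factor of at most two. Apply Theorem 2 with

$$
L=\lceil7/\delta\rceil,\qquad n=\log_2R,\qquad k=\big\lfloor\sqrt{R/(16eL^3)}\big\rfloor.
$$

Its hypothesis holds for large $R$ because $R^{\alpha_n}\ge R/e$.

For the lower bound, choose $0<\eta'<\min\{\eta,(1-3\delta)/4\}$. If $\sigma(\mathbb P)\ge1-\delta$ and $\sigma(\mathbb Q)\le\delta$, then (3) gives

$$
\mathscr K(\mathbb P,\mathbb Q)\ge\frac{1-3\delta}4\exp(-C_{\eta'}R^{1/2+\eta'}).
$$

This exceeds $\exp(-R^{1/2+\eta})$ for large $R$. ∎

### A.5. Proof of Theorem 4

We first show that $\epsilon_N\ge1/(3N)$. The variables $X^+$ and $(1-q)^{X^+}$ have nonpositive covariance. For $q\le1/2$, it follows that

$$
-(\ln G^+)'(q)=\frac{\mathbb E[X^+(1-q)^{X^+}]}{(1-q)\,\mathbb E[(1-q)^{X^+}]}\le\frac{\mathbb EX^+}{1-q}\le6.
$$

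Grow a set $S$ from size zero to size $R/2$, one facility at a time. Each step increases every $q_g$ by at most $1/R$, and $q_g\le1/2$ throughout. By (6), each step multiplies $\mathbb F_{\mathbb P^+}(S)$ by at least

$$
(1-p)e^{-6t/R}\ge(1-L^{-2})e^{-6/L}>1/2.
$$

The initial value is one. The final value is at most $e^{-pR/2}=e^{-8Lk^2}\le4^{-k}<1/(3N)$. Some intermediate value therefore lies in $[1/(3N),2/(3N)]$. Empirical CDF values are multiples of $1/N$, so

$$
\epsilon_N\ge\frac1{3N}\ge3L^2\,4^{-k}\ge L\,\mathscr K(\mathbb P^+,\mathbb P^-).
$$

(i) Let $\mathbb Q=(1-1/L)\mathbb P^-+(1/L)\widehat{\mathbb P}_N$. Then

$$
\mathscr K(\mathbb Q,\widehat{\mathbb P}_N)\le(1-1/L)(\epsilon_N+\epsilon_N/L)\le\epsilon_N.
$$

Moreover, $\sigma(\boldsymbol x,\mathbb Q)\le\sigma(\mathbb Q)\le8/L$ for every $\boldsymbol x$. The bound on the true operating cost comes from Theorem 2.

(ii) Comparing $\widehat{\boldsymbol x}$ with the empty design and using (i) gives $\boldsymbol f^\intercal\widehat{\boldsymbol x}\le8/L$. Thus $\widehat{\boldsymbol x}$ opens at most $8J/\sqrt L$ facilities. Under $\mathbb P^+$, each facility survives with probability at most $p+3t/R\le4I/J$. Capacities equal one, so $\sigma(\widehat{\boldsymbol x},\mathbb P^+)\le32/\sqrt L$. On the other hand, $Z^\star(\mathbf 1)\le1/\sqrt L+1/L\le2/\sqrt L$. ∎

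### A.6. Proof of Corollary 1

Hoeffding's inequality and a union bound over the $2^J$ sets $S$ show that $\mathscr K(\mathbb P^\star,\widehat{\mathbb P}_N)\le\epsilon_N$ with probability at least $1-\beta$. On this event the right inequality holds, and every distribution in the ball is within $2\epsilon_N$ of $\mathbb P^\star$. For large enough $C'_\eta$, the assumed sample size gives $2\epsilon_N\exp(C_\eta R^{1/2+\eta})\le\eta$. The left inequality then follows from (3). ∎

### A.7. Proof of Proposition 1

(i) Split each customer's demand equally among its $R$ eligible facilities. Each facility receives $t/R\le1$, so this plan serves all demand in state $\mathbf 1$. Keeping the same plan after failures loses an expected fraction at most $\rho$ whenever all marginal failure probabilities are at most $\rho$. For the two distributions, use state $\mathbf 1$ with probability $1-\rho$ and sample from $\mathbb P^\pm$ otherwise. The remaining claims follow from Theorem 2.

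(ii) Sample from $\mathbb P^\pm$, and then shut down each facility independently with probability $1/L$. This cannot increase the fill rate, and it preserves at least a fraction $1-1/L$ of it. Each new CDF value is an average of old CDF values, with the same weights for both distributions. The Kolmogorov distance therefore remains at most $3L4^{-k}$.

Consider a box that requires $m$ facilities to survive. If $m\le k$, inclusion–exclusion writes its probability as a signed sum of $2^m$ CDF values. The two probabilities then differ by at most $3L2^{-k}$. If $m>k$, both probabilities are at most $(1-1/L)^m\le e^{-k/L}$. In either case the difference is at most $3Le^{-k/L}$. ∎
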